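# An Inverse-Square Law for Look-Ahead in Feedforward Coding of Finite Markov Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—A receiver has to choose an action before each sample of a source is revealed to it. It is advised, across a noiseless line of fixed rate $R$, by a sender who sees $\Delta$ samples ahead. For finite irreducible Markov sources and finite action sets, at every positive rate where the rate-distortion optimum is nondegenerate, the least average loss is proved to be $D(R)+(K+o(1))/\Delta^2$, with $K\ge0$ given in closed form. The lower bound covers codes with unlimited memory, and it is attained by a recursion of conditional quantiles. When $K>0$, block codes of length $n$ lose at least order $1/n$. The constant is governed by a quantity which may be much smaller than the variance of the information density, because the fluctuations of the source can be made to cancel against those of the loss.

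*Index Terms*—Conditional quantiles, feedforward, look-ahead, Markov sources, rate-distortion theory.

## I. INTRODUCTION

Decisions concerning a random signal must often be taken before the signal is observed. When only its past is known, all that matters is the conditional distribution of the next sample. Schioler and Kulczycki [1] constructed a network for estimating this distribution and gave it two uses. Its quantiles are the best actions under an asymmetric linear loss. Its distribution function, through the transformation of [2], turns a Markov sequence into independent uniform variables intended for a line of limited capacity, and the quantile undoes the transformation when supplied with the true preceding sample. The two uses meet when the decision maker is at the far end of such a line, while somebody at the near end sees the signal a little earlier. The purpose of this paper is to determine how well the line can then be utilized, and to show that a coder made of conditional distributions and quantiles is asymptotically optimal.

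The problem is known as competitive prediction, or source coding with feedforward. Its limit for unbounded look-ahead is characterized in [3] and [4], and a related repeated game is solved in [5]. Constructive codes are given in [6], and in [7] for Gaussian sources. Closest to the present work is [8], where the posterior matching principle of [9] is turned into a source code, the sender running a recursion backward and the receiver running it forward. All of these codes treat a block which is available in full.

Less is known about finite look-ahead. For real-time coding without feedforward it is characterized in [10] by a dynamic programming equation. For memoryless sources, ordinary block codes of length $n$ have an excess distortion of order $(\ln n)/n$ [11]. In variable-rate lossless coding, sequential codes are much better than block codes of the same delay [12]. Inverse-square tradeoffs are known for the control of an explicit buffer, when it is fed by a given family of quantizers [13] or emptied over a fading channel [14]. For feedforward coding, even the order of convergence in the look-ahead appears not to have been determined.

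Here both the order and the constant are found, for finite alphabets and under the regularity condition of Section II. If the constant vanishes, the excess is shown only to be $o(\Delta^{-2})$. The two recursions are taken from [8] and [9], and their random rotations from [15]. That feedback can alter the fluctuations of information density is known in channel coding [16]. The new elements are a bounded store of information present in every code, a sharp lower bound on the fluctuations of that store, and a construction attaining the bound.

Section II gives the notation, and Section III formulates the coding problem. The results and the coder are presented in Section IV and evaluated in Section V. The proofs are collected in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

Let $X_0,X_1,\dots$ be a stationary irreducible Markov chain on a finite set, with marginal $p_0(s)$ and transition probabilities $p(x|s)$. Only pairs with $p(x|s)>0$ are considered. Sources of higher order are included by taking the latest few symbols as the state. Actions $y$ belong to a finite set, and $0\le d(x,y)<\infty$ is the loss. Logarithms are natural. With $(S,X)$ distributed as $(X_0,X_1)$, put

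$$D(R)=\min\{E\,d(X,Y):\ I(X;Y|S)\le R\}.\tag{1}$$

The Kuhn–Tucker conditions for this problem [17] concern a number $\lambda>0$, a function $j(s,x)$, and distributions $Q_s$ on the actions. With

$$W_{s,y}(x)=p(x|s)\exp\{j(s,x)-\lambda d(x,y)\}\tag{2}$$

they read

$$\sum_xW_{s,y}(x)\le1,\qquad\sum_yQ_s(y)W_{s,y}(x)=p(x|s).\tag{3}$$

An action is called *active* at $s$ if $Q_s(y)>0$. By (3), $W_{s,y}$ is then a probability distribution. From now on $(S,Y,X)$ has the distribution $p_0(s)Q_s(y)W_{s,y}(x)$, and $\|g\|^2=E\,g(S,Y,X)^2$. The information density is

$$\iota(s,y,x)=\ln\frac{W_{s,y}(x)}{p(x|s)}=j(s,x)-\lambda d(x,y).\tag{4}$$

A rate $R>0$ is called *regular* if (2) and (3) have a solution with $E\iota=R$ such that the following conditions hold.

1) The inequality in (3) is strict for every inactive action.
2) For every $s$, the vectors $W_{s,y}$ of the active actions are linearly independent.

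These conditions express strict complementary slackness and uniqueness of the optimum. For any competing distribution in (1), the quantity $I(X;Y|S)+\lambda Ed-Ej$ is an average relative entropy with respect to the subprobabilities $W_{s,y}$, and is therefore nonnegative. Hence

$$D(R)=E\,d(X,Y),\qquad Ej=R+\lambda D(R).\tag{5}$$

For every function $g(s)$, the Poisson equation $h(s)-\sum_xp(x|s)h(x)=g(s)-Eg$ has a solution. Consequently the centered partial sums of any function of $(X_{t-1},X_t)$ form, up to a bounded term, a martingale with bounded increments. Let $h$ correspond to $g(s)=E[\iota|S=s]$, and put

$$\xi(s,y,x)=\iota(s,y,x)-R+h(x)-h(s),\tag{6}$$

so that $E[\xi|S]=0$.

Let $\mathcal L$ be the space of functions of the form $E[\alpha(S,Y)|S,X]$. By condition 2), the map $\alpha\mapsto E[\alpha|S,X]$ is injective. Its adjoint $g\mapsto E[g|S,Y]$ therefore maps $\mathcal L$ bijectively onto the functions of $(S,Y)$, and it vanishes on the functions of $(S,X)$ orthogonal to $\mathcal L$.

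Define $z$ as the element of $\mathcal L$ with $E[z|S,Y]=E[\xi|S,Y]$, and $u$ as the component of $E[\xi|S,X]$ orthogonal to $\mathcal L$. Define $\zeta$, for inactive actions as well, by

$$\xi(s,y,x)=u(s,x)+z(s,x)+\zeta(s,y,x).\tag{7}$$

It follows that $E[\zeta|S,X]\in\mathcal L$ and

$$E[u|S,Y]=E[\zeta|S,Y]=0,\qquad E[z|S]=0,\qquad E[uz]=E[u\zeta]=0.\tag{8}$$

Moreover $\|\zeta\|>0$, since otherwise every active $W_{s,y}$ would equal $p(\cdot|s)$ and $R$ would vanish. The central quantity of the paper is

$$V=\|u\|^2+\big(\|z\|-\|\zeta\|\big)^2.\tag{9}$$

It never exceeds the usual variance $\|\xi\|^2=\|u\|^2+\|z+\zeta\|^2$.

## III. APPLICATIONS

The same problem arises in decision theory and in signal processing.

### A. Advised Decisions

By time $t$ a noiseless line has delivered a string $M^t$ of $k(t)=\lfloor tR/\ln2\rfloor$ bits, which extends $M^{t-1}$. A *code with look-ahead* $\Delta$ specifies

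- $M^t$ as a function of $X_0^{t+\Delta}=(X_0,\dots,X_{t+\Delta})$;
- the action $Y_t$ as a function of $M^t$ and $X_0^{t-1}$.

No restriction is placed on memory or on variation with time. Define

$$D(R,\Delta)=\inf_{\text{codes}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^TE\,d(X_t,Y_t).\tag{10}$$

Without the line, and with the asymmetric linear loss of [1], the best action is a conditional quantile. The quantity (10) describes what can be gained from a remote sensor which previews the disturbance.

### B. Signal Transmission

Alternatively, $Y_t$ is a reproduction needed at once, while the exact sample reaches the receiver one step later by another route. The customary model is a *block code* of length $n$. It has a message $M$, which is a function of $X_0^n$ with at most $e^{nR}$ values, and $Y_t$ is a function of $M$ and $X_0^{t-1}$ for $t\le n$. Such a code presupposes a look-ahead of order $n$.

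## IV. CODING BY CONDITIONAL QUANTILES

### A. Stored Information

In any code, the information which the receiver holds about unseen samples is measured by

$$A_t=-\ln P(M^t|X_0^{t-1}).\tag{11}$$

This number is nonnegative. It can hardly exceed $R\Delta$, since all older bits are functions of samples already seen. The line adds about $R$ at each step, and a good action consumes about $\iota$. Thus $A_t$ resembles a random walk which has to be kept between two walls by departing from the optimum of (1).

No nearly optimal code can change the variances of the partial sums of $z$ and $\zeta$. However, the first sum is a martingale for an observer of the source alone, whereas the second is approximately one for the receiver. Their correlation is therefore left to the code, and (9) corresponds to correlation $-1$. These remarks serve only as motivation for the following theorems, which are proved in the Appendix.

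*Theorem 1:* For a finite irreducible Markov source, a finite action set, and a regular rate $R$,

$$\lim_{\Delta\to\infty}\Delta^2\big(D(R,\Delta)-D(R)\big)=K,\qquad K=\frac{\pi^2V^2}{2\lambda\|\zeta\|^2R^2}.\tag{12}$$

*Theorem 2:* If in addition $V>0$, there is $c>0$ such that, for all large $n$, every block code of length $n$ and rate $R$ has average loss at least $D(R)+c/n$.

### B. Construction of the Coder

The source is divided into segments $\mathbf x=(x_1,\dots,x_\ell)$, whose length $\ell$ does not grow with $\Delta$. Given the preceding state $x_0=s$, a *plan* $f$ assigns to every possible history $x_1^{t-1}$, $t\le\ell$, an action $y_t$ active at $x_{t-1}$.

*Lemma 1:* Let $R$ be regular and $0<\gamma<1/2$. For every sufficiently large $\ell$ there is $\varepsilon_0>0$ with the following property. For every $s$ and $|\varepsilon|\le\varepsilon_0$ there are positive numbers $\mu(f)$ and $L(f,\mathbf x)$, continuous in $\varepsilon$, with

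$$\sum_f\mu(f)=\sum_{\mathbf x}p(\mathbf x|s)L(f,\mathbf x)=\sum_f\mu(f)L(f,\mathbf x)=1.\tag{13}$$

Under the distribution $\mu(f)L(f,\mathbf x)p(\mathbf x|s)$, the variable $J=\ln L-\ell R+h(x_\ell)-h(s)$ fulfills

$$EJ=\varepsilon\nu(s)+O(\varepsilon^2),\qquad EJ^2\le\ell(V+\gamma),\tag{14}$$

and

$$E\Big[\ln L-\sum_{t=1}^\ell\iota(x_{t-1},y_t,x_t)\Big]=\tfrac12\varepsilon^2\nu(s)+O(|\varepsilon|^3).\tag{15}$$

Here $\nu(s)\ge(1-\gamma)\ell\|\zeta\|^2$ does not depend on $\varepsilon$.

At $\varepsilon=0$ one has $E\ln L=\ell R+O(1)>0$. For each $s$ there is therefore a segment $\mathbf x^*(s)$ for which $L(f,\mathbf x^*(s))$ is not constant in $f$. Order the plans by this value at $\varepsilon=0$, and keep the same order for all $\varepsilon$.

Divide $[0,1)$ into consecutive half-open intervals of lengths $\mu(f)$, and let $f_\theta$ be the plan whose interval contains $\theta$. By (13),

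$$F(\theta|\mathbf x)=\int_0^\theta L(f_v,\mathbf x)\,dv\tag{16}$$

is a continuous, strictly increasing, piecewise linear conditional distribution function. Its inverse is the conditional quantile $q(\cdot|\mathbf x)$. For the $n$th segment $\mathbf X_n$, with preceding state $s_n$ and parameter $\varepsilon_n$, these two functions are denoted $F_n$ and $q_n$.

The interval $[0,1)$ is regarded as a circle. Let $U_1,U_2,\dots$ be independent uniform points known at both ends; they are eventually replaced by constants. The forward recursion is

$$\theta_{n+1}=F_n(\theta_n+U_n),\tag{17}$$

and the backward recursion from segment $n$ is

$$\theta^{(n)}_{n+1}=U_{n+1},\qquad\theta^{(n)}_i=q_i\big(\theta^{(n)}_{i+1}\big)-U_i,\quad i=n,\dots,1.\tag{18}$$

Put $\hat\Lambda_n=\sum_{i\le n}\ln F_i'(\theta_i^{(n)}+U_i)$. Fix $\tau_0\ge1$, and let

$$b=(1-\gamma)R\Delta,\qquad w=\pi/b,\qquad m=\lceil\ln^2\Delta\rceil.$$

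Set $\hat a_n=\hat\Lambda_{n-m-2}-(n-m-2)\ell R$ for $n>m+2$, and $\hat a_n=0$ otherwise. With $\hat\tau_n=\tan(w\hat a_n)$, both ends use

$$\varepsilon_n=-\frac{G_n\,\ell(V+\gamma)\,w\hat\tau_n}{\nu(s_n)},\qquad G_n=\begin{cases}1,&|\hat\tau_n|\le\tau_0\\7,&|\hat\tau_n|>\tau_0,\end{cases}\tag{19}$$

except that $\varepsilon_n=0$ if $|\hat a_n|>(b-\sqrt\Delta)/2$. Thus $\varepsilon_n=O(\Delta^{-1/2})$. It depends only on the earlier segments, on $s_1$, and on $U_1,\dots,U_{n-m-1}$.

The coder works in sessions of $T=\Delta^4$ steps. Time is counted from the start of the session, and the first segment begins at time $\lfloor\Delta/2\rfloor+1$.

*Algorithm 1 (sender):*

- At time $t$, let $n(t)=\lfloor(t+\lceil\Delta/2\rceil)/\ell\rfloor$ be the number of complete segments seen.
- Compute $\theta_1^{(n(t))}$ by (18).
- If the $i$th bit of the session is due, send the $i$th binary digit of this number.

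*Algorithm 2 (receiver):*

- Act arbitrarily until the first segment begins.
- At the start of segment $n$, read the bits received in the session as a binary fraction $\theta_1$.
- Compute $\theta_n$ by (17) from the segments already revealed.
- Follow the plan $f_{\theta_n+U_n}$ during segment $n$.

## V. NUMERICAL EXAMPLE

Let the source have $r$ letters and positive transition probabilities. Let the actions be guesses of the next letter, with $d(x,y)=1$ for $x\ne y$ and $d(x,x)=0$. For $0<D<(r-1)\min p(x|s)$, conditions (2) and (3) are solved by the symmetric channel $W$ with error probability $D$. All actions are active, the corresponding rate is regular, and

$$\lambda=\ln\frac{(r-1)(1-D)}D,\qquad R=H(X_1|X_0)+\ln(1-D)-\lambda D.$$

The space $\mathcal L$ contains all functions of $(s,x)$. Hence $u=0$ and $\zeta=-\lambda(d-D)$, while $\|z\|^2$ equals $\sigma^2=\lim n^{-1}\operatorname{Var}\ln p(X_1^n|X_0)$. Theorem 1 gives

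$$K=\frac{\pi^2\big(\sigma-\lambda\sqrt{D(1-D)}\big)^4}{2\lambda^3D(1-D)R^2}.\tag{20}$$

For a binary chain changing state with probability $p\le1/2$, one has $\sigma=\sqrt{p(1-p)}\,\ln((1-p)/p)$. Evaluation of the formulas yields the following values, with $R$ in nats.

| $p$ | $D$ | $R$ | $E\xi^2$ | $V$ | $K$ |
|---|---|---|---|---|---|
| 0.50 | 0.11 | 0.347 | 0.428 | 0.428 | 8.41 |
| 0.25 | 0.05 | 0.364 | 0.467 | 0.0276 | 0.0234 |
| 0.10 | 0.01 | 0.269 | 0.480 | 0.0408 | 0.118 |

In the first row there is nothing to cancel. In the second, using $E\xi^2$ in place of $V$ would overstate the cost of finite look-ahead by a factor of about 290. For $p=0.25$ the constant vanishes at $D\approx0.0116$.

## VI. CONCLUSION

The cost of finite look-ahead in feedforward coding has been determined to within $o(\Delta^{-2})$ for finite Markov sources at regular rates. It is attained by conditional quantiles at the sender and conditional distribution functions at the receiver, so the two operations of [1] appear with their places exchanged.

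The source distribution has been assumed known and the line noiseless, and no attempt has been made to keep the number of plans small. Real-valued sources, irregular rates, and the exact order when $V=0$ are not settled here.

## APPENDIX
## PROOFS OF THEOREMS 1 AND 2

The constants $C$ and $c$ may depend on the source, the loss and $R$, and on $\gamma,\ell,\tau_0$ once these have been fixed. They never depend on $\Delta$ or on the code. Write $\mathcal F_t=\sigma(X_0^t)$, and $g_t=g(X_{t-1},Y_t,X_t)$ for any function $g$.

### A. Fluctuations of an Arbitrary Receiver

Let $\mathcal G_t\supset\mathcal F_{t-1}$ be increasing $\sigma$-fields, and let $Y_t$ be $\mathcal G_t$-measurable. Denote by $P_t$ the distribution of $X_t$ given $\mathcal G_t$, and put

$$W_t=W_{X_{t-1},Y_t},\qquad\kappa_t=\sum_xP_t(x)\ln\frac{P_t(x)}{W_t(x)}\ge0.$$

*Lemma 2:* Let all sums run over $t_0<i\le t_0+n$, and put $\vartheta=\sum E\kappa_i$. Let $\chi\in[0,1]$ be $\mathcal F_{t_0}$-measurable. Then the following statements hold.

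a) For every function $g$, $\ |E[\chi\sum g_i]-n\,Eg\,E\chi|\le C_g(1+\sqrt{n\vartheta})$.

b) $\sum\xi_i$ is the sum of a term of $L^4$ norm at most $C\sqrt n$ and a term of $L^2$ norm at most $C\sqrt{n\vartheta}$.

c) $E[\chi(\sum\xi_i)^2]\ge nV\,E\chi-Cn(\vartheta+n^{-2})^{1/4}$.

*Proof:* If $Y_i$ is inactive, then $\kappa_i\ge c$ by condition 1). If it is active, Pinsker's inequality applies. In both cases

$$\sum_x\big|P_i(x)-W_i(x)1\{Y_i\text{ active}\}\big|\le C\sqrt{\kappa_i}.\tag{21}$$

Now $E[P_i|\mathcal F_{i-1}]=p(\cdot|X_{i-1})$. By (3), (21) and condition 2), the distribution of $Y_i$ given $\mathcal F_{i-1}$ is within $CE[\sqrt{\kappa_i}|\mathcal F_{i-1}]$ of $Q_{X_{i-1}}$. Using (21) again, $E[g_i|\mathcal F_{i-1}]$ is within $C_gE[\sqrt{\kappa_i}|\mathcal F_{i-1}]$ of $E[g|S=X_{i-1}]$. The Poisson equation and the Cauchy–Schwarz inequality give a).

Put $\bar u_i=E[u_i|\mathcal G_i]$ and $\bar\zeta_i=E[\zeta_i|\mathcal G_i]$. By (8) and (21), both are $O(\sqrt{\kappa_i})$, so their sums have $L^2$ norm $O(\sqrt{n\vartheta})$. The variables $u_i$ and $z_i$ are bounded martingale differences for $(\mathcal F_i)$. The variables $u_i-\bar u_i$ and $\zeta_i-\bar\zeta_i$ are bounded martingale differences for $(\mathcal G_{i+1})$. This gives b).

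For c) it may be assumed that $\vartheta\le1$. Use the semi-inner product $\langle A,B\rangle=E[\chi AB]/n$, and denote the sums of the three components by $\mathbf u,\mathbf z,\boldsymbol\zeta$. Orthogonality of martingale differences and a) give, with errors $O(\sqrt\vartheta+1/n)$,

$$\langle\mathbf u,\mathbf u\rangle\approx\|u\|^2E\chi,\qquad\langle\mathbf z,\mathbf z\rangle\approx\|z\|^2E\chi,\qquad\langle\mathbf u,\mathbf z\rangle\approx0$$

from the first filtration, and

$$\langle\boldsymbol\zeta,\boldsymbol\zeta\rangle\approx\|\zeta\|^2E\chi,\qquad\langle\mathbf u,\boldsymbol\zeta\rangle\approx0$$

from the second. Bounding $\langle\mathbf z,\boldsymbol\zeta\rangle$ by the Cauchy–Schwarz inequality proves c). ∎

### B. Lower Bound in Theorem 1

It suffices to consider a sequence of values of $\Delta$ along which $D(R,\Delta)\le D(R)+C\Delta^{-2}$. For each of them, choose a code and a horizon $T\ge\Delta^{10}$ with average loss $D_T\le D(R,\Delta)+\Delta^{-3}$.

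Let $\bar E$ denote expectation combined with averaging over $t=1,\dots,T$. Shifting $t$ by at most $\Delta^2$ changes an average of bounded expectations by $O(\Delta^{-8})$, which is negligible below.

Take $\mathcal G_t=\sigma(M^t,X_0^{t-1})$. Given $X_0^{t-1}$, the bits sent up to time $t-1-\Delta$ are determined, so $M^t$ has at most $2e^{R(\Delta+1)}$ possible values. Hence (11) fulfills

$$A_t\ge0,\qquad Ee^{A_t}\le2e^{R(\Delta+1)}.\tag{22}$$

Define

$$a_t=\tfrac12R\Delta-A_t+k(t)\ln2-tR+h(X_{t-1}),$$

$$\omega_t=\ln\frac{P_t(X_t)}{W_t(X_t)}+\ln\Big[2^{k(t+1)-k(t)}P(M^{t+1}|M^t,X_0^t)\Big].$$

The variable $a_t$ is measurable for both $\mathcal G_t$ and $\mathcal F_{t+\Delta}$. Bayes' rule gives

$$a_{t+1}-a_t=\xi_t+\omega_t.\tag{23}$$

By (4)–(6), $E\xi_t=-\lambda(E\,d(X_t,Y_t)-D(R))$. Summing (23) and using (22),

$$\bar E\omega_t=\lambda(D_T-D(R))+O(\Delta/T)\le C\Delta^{-2}.\tag{24}$$

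Furthermore $\omega_t\le C$, $E[e^{-\omega_t}|\mathcal G_t]\le1$, and $E[\omega_t|\mathcal G_t]\ge\kappa_t$. Since $e^{-x}-1+x\ge cx^2$ for $x\le C$, it follows that

$$\bar E\kappa_t=O(\Delta^{-2}),\qquad\bar E\omega_t^2=O(\Delta^{-2}).\tag{25}$$

Fix $\gamma>0$, and in this part put $b=(1+\gamma)R\Delta$. Choose $x_0$ with $1/(2+2\gamma)<x_0<1/2$. Let $\Psi$ be a smooth convex function whose first three derivatives are bounded, and which equals $-\ln\cos\pi x$ for $|x|\le x_0$. Put $\psi(a)=\Psi(a/b)$. By (22), $|a_t|\le x_0b$ except with exponentially small probability, so

$$\bar E\big[\psi''(a_t)-\psi'(a_t)^2\big]=\pi^2/b^2+o(\Delta^{-2}).\tag{26}$$

Let $n=\lfloor\Delta^{7/4}\rfloor$, $I_t=\{t+\Delta+1,\dots,t+\Delta+n\}$, and $\Xi_t=a_{t+\Delta+n+1}-a_t$. The value of $\vartheta$ for the interval $I_t$ has average $O(n\Delta^{-2})=o(1)$. By (23), $\Xi_t$ consists of $\sum_{I_t}\xi_i$ and two further parts, whose norms are taken under $\bar E$.

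- The first $\Delta+1$ terms $\xi_i$ have a sum of $L^2$ norm $O(\sqrt\Delta)$, by Lemma 2b).
- The terms $\omega_i$ have a sum of $L^2$ norm $O(n/\Delta)=o(\sqrt n)$, by (25). Its conditional mean given $\mathcal G_t$ is nonnegative and has average $O(n\Delta^{-2})$.

In particular $\Xi_t=\Xi'_t+\Xi''_t$, where $\Xi'_t$ has $L^4$ norm $O(\sqrt n)$ and $\Xi''_t$ has $L^2$ norm $o(\sqrt n)$. The remainder in the second-order expansion of $\psi(a_t+\Xi_t)$ is at most

$$C\Delta^{-2}\min(\Xi_t^2,|\Xi_t|^3/\Delta)\le C\Delta^{-2}\big(|\Xi'_t|^3/\Delta+|\Xi''_t|^2\big),$$

whose average is $o(n\Delta^{-2})$. The average of $\psi(a_t+\Xi_t)-\psi(a_t)$ telescopes, and so

$$\bar E[\psi'(a_t)\Xi_t]+\tfrac12\bar E[\psi''(a_t)\Xi_t^2]=o(n\Delta^{-2}).\tag{27}$$

In the first term of (27), the two further parts contribute $O(\Delta^{-1/2})+O(n\Delta^{-3})=o(n\Delta^{-2})$. The terms $u_i+z_i$ with $i\in I_t$ contribute nothing, since $a_t$ is $\mathcal F_{t+\Delta}$-measurable. In the second term, the two further parts are negligible by their $L^2$ bounds. Lemma 2c) applies there with $\chi$ a fixed multiple of $\Delta^2\psi''(a_t)$, and its error may be averaged by Jensen's inequality. Thus

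$$-\bar E\Big[\psi'(a_t)\sum_{I_t}\zeta_i\Big]\ge\tfrac12nV\,\bar E\psi''(a_t)-o(n\Delta^{-2}).\tag{28}$$

Put $\beta_t=-V\psi'(a_t)/\|\zeta\|^2=O(1/\Delta)$ and $g(s,y)=\sum_xW_{s,y}(x)\zeta(s,y,x)^2$. For $i\in I_t$, the variational inequality for relative entropy gives

$$\beta_t\bar\zeta_i\le\kappa_i+\ln\sum_xW_i(x)e^{\beta_t\zeta(X_{i-1},Y_i,x)}\le\kappa_i+\tfrac12\beta_t^2g_i+C\Delta^{-3}.$$

For active actions the last step uses (8). For inactive ones the logarithm is negative when $\Delta$ is large.

Sum over $I_t$, and apply Lemma 2a) with $\chi$ a fixed multiple of $\Delta^2\beta_t^2$, noting that $Eg=\|\zeta\|^2$. Together with (28) this yields

$$\bar E\omega_t\ge\bar E\kappa_t\ge\frac{V^2}{2\|\zeta\|^2}\,\bar E\big[\psi''(a_t)-\psi'(a_t)^2\big]-o(\Delta^{-2}).$$

By (24) and (26), the lower limit in (12) is at least $K/(1+\gamma)^2$. Letting $\gamma\to0$ completes this half of the proof.

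### C. Proof of Lemma 1

Starting from $X_0=s$, a process of length $\ell$ is first constructed with the following properties:

i) given $X_0^{t-1}$, the action $Y_t$ has distribution $Q_{X_{t-1}}$;

ii) given $X_0^{t-1}$ and $Y_1^t$, the sample $X_t$ has distribution $W_{X_{t-1},Y_t}$;

iii) the kernel $K_t(y)=P(Y_t=y|X_0^{t-1},Y_1^{t-1})$ is at least $Q_{X_{t-1}}(y)/2$;

iv) $E(\sum_{t\le\ell}\xi_t)^2=\ell V+o(\ell)$ as $\ell\to\infty$.

By i), ii) and (3), the samples then follow the source distribution.

If $z=0$, draw each action afresh from $Q_{X_{t-1}}$. By (8), the $\xi_t$ are martingale differences, and iv) follows.

Suppose $z\ne0$, and put $c_*=\|\zeta\|/\|z\|$ and $\eta=\zeta+c_*z$. Since $E[\eta|S,X]\in\mathcal L$, there is $\alpha(s,y)$ with $E[\eta+\alpha|S,X]=0$. Then $E[\alpha|S]=0$, $E[\alpha\zeta]=0$, and $E[\alpha z]=-E[\eta z]$. The function $r(s,x)=E[\eta^2+2\alpha\eta|S=s,X=x]$ therefore satisfies

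$$Er=E[\eta(\eta-2c_*z)]=\|\zeta\|^2-c_*^2\|z\|^2=0.\tag{29}$$

Define $v_1=\ell^{3/4}$ and $v_{t+1}=\max\{v_t+r(X_{t-1},X_t),\,v_1/2\}$. Auxiliary variables $\Gamma_t$ are constructed so that, given $X_0^{t-1}$, $\Gamma_t$ has the centered Gaussian density $\varphi_{v_t}$ of variance $v_t$.

Let $[\,\cdot\,]_*$ denote truncation at $\pm1/(1+2\max|\alpha|)$. Given $\Gamma_t$ and everything earlier, choose $Y_t=y$ with probability

$$Q_{X_{t-1}}(y)\big(1+\alpha(X_{t-1},y)[\Gamma_t/v_t]_*\big),$$

and then draw $X_t$ from $W_{X_{t-1},Y_t}$. Properties ii) and iii) are immediate, and i) holds because the truncation is odd.

Given $X_0^t$, the variable $\Gamma_t+\eta_t$ has at the point $a$ the density

$$E\big[\varphi_v(a-\eta)\big(1+\alpha\,[(a-\eta)/v]_*\big)\,\big|\,S=X_{t-1},X=X_t\big],\qquad v=v_t.$$

Removing the truncation changes this by $O(e^{-cv})$ in $L^1$, and replaces the integrand by $\varphi_v(a-\eta)-\alpha\varphi_v'(a-\eta)$. The $k$th derivative of $\varphi_v$ has $L^1$ norm $O(v^{-k/2})$. In Taylor's formula the coefficient of $\varphi_v'$ vanishes by the choice of $\alpha$. Since $\partial_v\varphi_v=\varphi_v''/2$, the density is, in $L^1$,

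$$\varphi_v+\tfrac12r\varphi_v''+O(v^{-3/2})=\varphi_{v+r}+O(v^{-3/2}).\tag{30}$$

Obtain $\Gamma_{t+1}$ from $\Gamma_t+\eta_t$ by a maximal coupling with $\varphi_{v_{t+1}}$, conditionally on $X_0^t$. This continues the induction exactly.

By (29) and the maximal inequality for martingales, all partial sums of $r(X_{t-1},X_t)$ are smaller than $v_1/2$ in modulus, with probability tending to one. By (30), the probability that $\Gamma_{t+1}\ne\Gamma_t+\eta_t$ for some $t$ is therefore $o(1)+O(\ell\cdot\ell^{-9/8})=o(1)$. Outside this event $\sum\eta_t=\Gamma_{\ell+1}-\Gamma_1$, so $\ell^{-1/2}\sum\eta_t\to0$ in probability.

Each of $\sum\zeta_t$ and $\sum z_t$ is a martingale with bounded increments in its own filtration. Hence $\ell^{-1/2}\sum\eta_t$ is bounded in $L^4$, and the convergence also holds in $L^2$. Finally, $\xi=u+(1-c_*)z+\eta$ and $\|u+(1-c_*)z\|^2=V$. This proves iv).

Now fix a large $\ell$ and introduce the parameter $\varepsilon$. Choose $\alpha'(s,y)$ with $E[\zeta-\alpha'|S,X]=0$, and define for active actions

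$$Q^\varepsilon=Q\,(1-\varepsilon\alpha'),\qquad W^\varepsilon=W\Big(1+\frac{\varepsilon\zeta}{1-\varepsilon\alpha'}\Big).$$

For small $\varepsilon$ these are probability distributions. Their product is $QW(1+\varepsilon(\zeta-\alpha'))$, whose $x$-marginal is still $p(\cdot|s)$. By (7) and (8), under this product

$$E^\varepsilon[\xi|s]=\varepsilon E[\zeta^2|s],\qquad E^\varepsilon\Big[\ln\frac{W^\varepsilon}W\,\Big|\,s\Big]=\tfrac12\varepsilon^2E[\zeta^2|s]+O(|\varepsilon|^3).\tag{31}$$

Construct a process successively, using $W^\varepsilon$ for the samples and, for the actions,

$$K_t^\varepsilon(y)=K_t(y)+Q^\varepsilon_{X_{t-1}}(y)-E^\varepsilon[K_t(y)|X_0^{t-1}].$$

The last expectation refers to the part of the process already constructed. These kernels sum to one, are continuous in $\varepsilon$, and equal $K_t$ at $\varepsilon=0$. By iii) they are positive on active actions for small $\varepsilon$. Properties i) and ii) now hold with $Q^\varepsilon$ and $W^\varepsilon$.

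A random plan is obtained by going through the tree of possible histories from its root, and drawing the action at each node from $K_t^\varepsilon$, given the actions at its ancestors. Let $\mu$ be its distribution, and put

$$L(f,\mathbf x)=\prod_{t\le\ell}\frac{W^\varepsilon_{x_{t-1},y_t}(x_t)}{p(x_t|x_{t-1})}.$$

Under $\mu Lp$, the samples and the actions taken have the distribution just constructed. This gives (13).

Set $\nu(s)=\sum_{t\le\ell}E\big[E[\zeta^2|S=X_{t-1}]\,\big|\,X_0=s\big]=\ell\|\zeta\|^2+O(1)$. Since $J=\sum\xi_t+\sum\ln(W^\varepsilon/W)_t$, (31) gives (15) and the first part of (14). The second part follows from iv) and continuity in $\varepsilon$. ∎

### D. Upper Bound in Theorem 1

Fix $\gamma,\ell,\tau_0$, consider one session, and put $N=n(T)$.

*1) An ideal system.* Let $\theta_1$ be uniform, and let $s_1$ independently have distribution $p_0$. At stage $n$, use the plan $f=f_{\theta_n+U_n}$, draw $\mathbf X_n$ from $L(f,\mathbf x)p(\mathbf x|s_n)$, and apply (17). Let $\mathcal H_n$ be generated by $s_1$ and the first $n$ segments and rotations.

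If $\theta_n$ is uniform given $\mathcal H_{n-1}$, then (13) shows that $\mathbf X_n$ has distribution $p(\cdot|s_n)$ given $\mathcal H_{n-1}$ and $U_n$. Moreover, $F_n$ is the distribution function of $\theta_n+U_n$ given $\mathcal H_n$, so $\theta_{n+1}$ is uniform given $\mathcal H_n$. By induction, the samples have the source distribution and are independent of the rotations. Algorithms 1 and 2 may therefore be evaluated on this probability space.

Put

$$\Lambda_n=\sum_{i\le n}\ln F_i'(\theta_i+U_i),\qquad a_n=\Lambda_n-n\ell R+h(s_{n+1})-h(s_1).$$

Given $\theta_1$ and $\mathcal H_{n-1}$, the point $\theta_n+U_n$ is uniform. Hence the bounded increment $a_n-a_{n-1}$ has the conditional distribution of $J$ in Lemma 1.

*2) The backward recursion forgets its starting point.* Extend a quantile function by $q(v+1)=q(v)+1$. It maps a uniformly placed arc of length $\delta$ to an arc of length $\delta'=q(v+\delta)-q(v)$, and $E\delta'=\delta$. With $g(\delta)=\sqrt{\delta(1-\delta)}$, Jensen's inequality gives $Eg(\delta')\le g(\delta)$.

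For the segment $\mathbf x^*(s)$ and small $\varepsilon$, this improves to

$$Eg(\delta')\le\rho\,g(\delta)\quad\text{for all }\delta,\text{ with }\rho<1.\tag{32}$$

Indeed, at $\varepsilon=0$, equality in Jensen's inequality for some $\delta\in(0,1)$ would make $F'$ invariant under rotation by $\delta$. This is impossible, since by the ordering of the plans $F'$ is maximal on a single proper arc. As $\delta\to0$, the ratio $Eg(\delta')/g(\delta)$ converges uniformly in $\varepsilon$ to $\int_0^1\sqrt{q'}$, which is less than one at $\varepsilon=0$. The ratio is unchanged when $\delta$ is replaced by $1-\delta$. Continuity and compactness now give (32).

Let $\Phi$ be the composition of the backward steps $i+m,\dots,i$ in (18). Condition on the whole source and on $U_1,\dots,U_{i-1}$. By the lag in (19), the functions $q_i,\dots,q_{i+m}$ are then fixed, while the rotations between them are independent and uniform. Each segment equals its $\mathbf x^*$ with conditional probability at least $c$, given the earlier segments. The distance on the circle between the ends of an arc is at most $g(\delta)$. Hence, for fresh independent uniform points $v,v'$,

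$$E\operatorname{dist}(\Phi(v),\Phi(v'))\le(1-c)^m.$$

The point $\theta_{i+m+1}$ is uniform given $\mathcal H_{i+m}$, so the same bound holds for $E\operatorname{dist}(\theta_i,\Phi(v))$. Both $\theta_{n+1}$ and $U_{n+1}$ are uniform given $\mathcal H_n$. The orbit (18) therefore has the same joint distribution with $\mathcal H_n$ as the ideal orbit. By the triangle inequality,

$$E\operatorname{dist}(\theta_i,\theta_i^{(n)})\le2(1-c)^m,\qquad i\le n-m.$$

Since $N=O(\Delta^4)$ and $m\ge\ln^2\Delta$, the following statements hold together on an event $\mathcal E$ of probability $1-O(\Delta^{-6})$.

- $\operatorname{dist}(\theta_i,\theta_i^{(n)})<\Delta^{-10}$ whenever $i+m\le n\le N$.
- For $i\le N$, the point $\theta_i+U_i$ is farther than $\Delta^{-10}$ from all endpoints of the plan intervals.
- For $k\le k(T)+1$, the point $\theta_1$ is farther than $2^{-k}\Delta^{-10}$ from all multiples of $2^{-k}$.

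On $\mathcal E$, the two orbits pass through the same linear piece of $F_i$ for every $i\le n-m$. Their distance is then multiplied at step $i$ by the slope of that piece. Consequently

$$|\hat\Lambda_n-\Lambda_n|\le Cm,\qquad\operatorname{dist}(\theta_1,\theta_1^{(n)})\le e^{-\Lambda_n+Cm},\qquad|\hat a_{n+1}-a_n|\le C_1m,\tag{33}$$

where $C_1$ is a constant.

*3) The store stays between the walls.* Let $N'$ be the first $n$ for which $|a_n|>b/2-\sqrt\Delta$, or $|\hat a_{n+1}-a_n|>C_1m$, or $n=N$. It is a stopping time for $\sigma(\theta_1,\mathcal H_n)$. Put $\tau_n=\tan(wa_n)$.

For $n<N'$ one has $w(1+|\tau_n|)=O(\Delta^{-1/2})$. Hence, uniformly, $\hat\tau_{n+1}=\tau_n+o(1)(1+|\tau_n|)$. By (14) and (19), the next increment of $a_n$ has conditional mean

$$-\ell(V+\gamma)w\big[G_{n+1}\tau_n+o(1)(1+|\tau_n|)\big]$$

and conditional second moment at most $\ell(V+\gamma)$.

Consider $\psi_0(a)=-\ln\cos wa$ and, for $\beta>0$, $\psi_\beta(a)=(\cos^{-\beta}wa-1)/\beta$. With $\tau=\tan wa$,

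$$\psi_\beta'=w\tau(1+\tau^2)^{\beta/2},\qquad\psi_\beta''=w^2\big(1+(\beta+1)\tau^2\big)(1+\tau^2)^{\beta/2}.$$

Before $N'$, a single step changes $\psi_\beta''$ by a factor $1+o(1)$. Since $a_0=0$, Taylor's formula gives

$$0\le E\psi_\beta(a_{N'})\le\ell(V+\gamma)w^2\,E\sum_{n<N'}(1+\tau_n^2)^{\beta/2}\Big[\tfrac12+\big(\tfrac{\beta+1}2-G_{n+1}\big)\tau_n^2+o(1)(1+\tau_n^2)\Big].\tag{34}$$

As $G_{n+1}\ge1$, the choices $\beta=0$ and $\beta=1/2$ yield, respectively,

$$E\sum_{n<N'}\tau_n^2\le(1+o(1))N,\qquad E\sum_{n<N'}|\tau_n|^{5/2}\le C_0N,\tag{35}$$

where $C_0$ is an absolute constant.

For $\beta=10$, the summand in (34) is bounded above by a constant, because $G_{n+1}=7$ when $|\tau_n|\ge2\tau_0$. Thus $E\psi_{10}(a_{N'})=O(Nw^2)=O(\Delta^2)$. On the other hand, $\psi_{10}(a)\ge c\Delta^5$ for $b/2-\sqrt\Delta<|a|<b/2$. In view of (33), the event

$$\mathcal S=\mathcal E\cap\{|a_n|\le b/2-\sqrt\Delta\text{ for all }n\le N\}$$

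has probability $1-O(\Delta^{-3})$. On $\mathcal S$ one has $N'=N$.

*4) The algorithms reproduce the ideal actions.* On $\mathcal S$,

$$|\Lambda_n-n\ell R|\le\tfrac12(1-\gamma)R\Delta+C,\qquad n\le N.\tag{36}$$

During the first $t$ steps of any session the line carries $k(t)$ or $k(t)+1$ bits. By (33) and (36), the number computed by the sender at time $t$ is within $\exp\{-tR-\gamma R\Delta/2+Cm\}$ of $\theta_1$. By the last property of $\mathcal E$, every transmitted digit is therefore a digit of $\theta_1$.

At the start of segment $n$, the receiver thus knows $\theta_1$ to within $C\exp\{-(n-1)\ell R-R\Delta/2\}$. As long as its orbit uses the correct linear pieces, the error at stage $i\le n$ is the initial error multiplied by $e^{\Lambda_{i-1}}$. By (36) this is at most $Ce^{-\gamma R\Delta/2}<\Delta^{-10}$. By induction it uses the correct piece at every stage, and hence follows the ideal plan.

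*5) The loss.* The loss in a session is at most the ideal loss over $N$ segments plus $C\Delta+CT\,1_{\mathcal S^c}$. By (4), (5) and (15),

$$\lambda\big(E[\text{ideal loss}]-N\ell D(R)\big)=E[N\ell R-\Lambda_N]+\big(\tfrac12+o(1)\big)E\sum_{n\le N}\varepsilon_n^2\nu(s_n).$$

The first term on the right is $O(\Delta)$, by (36) and the bound on $P(\mathcal S^c)$. In the second, the indices beyond $N'$ contribute $O(N\Delta^{-3})$. For $n<N'$,

$$G_{n+1}^2\hat\tau_{n+1}^2\le\tau_n^2+49\,\tau_n^2\,1\{|\tau_n|>\tau_0/2\}+o(1)(1+\tau_n^2).$$

Since $N\ell=T+O(\Delta)$, (19) and (35) bound the expected loss per step by

$$D(R)+\frac{(V+\gamma)^2w^2}{2\lambda(1-\gamma)\|\zeta\|^2}\Big(1+70\,C_0\tau_0^{-1/2}+o(1)\Big)+O(\Delta^{-3}).$$

The rotations are independent of the source, so they can be fixed at values for which this bound holds conditionally. By stationarity, the resulting deterministic code obeys the bound in every session. Letting $\Delta\to\infty$, then $\tau_0\to\infty$, and finally $\gamma\to0$ shows that the upper limit in (12) is at most $K$. This proves Theorem 1. ∎

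### E. Proof of Theorem 2

For a block code with average loss $D_n$, take $\mathcal G_t=\sigma(M,X_0^{t-1})$, and put $\Omega=nR-\sum_{t\le n}\iota_t$ and $\vartheta=\sum_{t\le n}E\kappa_t$. Since $M$ is a function of $X_0^n$,

$$\prod_{t\le n}\frac{P_t(X_t)}{p(X_t|X_{t-1})}=\frac1{P(M|X_0)}.$$

Together with (5), this gives

$$n\lambda(D_n-D(R))=E\Omega=nR-H(M|X_0)+\vartheta\ge\vartheta.$$

For each fixed message, the sum of $\prod_tW_t(x_t)$ over all sample sequences is at most one by (3). Hence $Ee^{-\Omega}\le1$, and so $E|\Omega|\le E\Omega+2$.

If the theorem failed, then $E\Omega\to0$ along a sequence of codes with $n\to\infty$. Then $\vartheta\to0$, and $\sum\xi_t=-\Omega+O(1)$ is bounded in probability. By Lemma 2b), $n^{-1/2}\sum\xi_t$ would tend to zero in $L^2$. Since $V>0$, this contradicts Lemma 2c) with $\chi=1$. ∎
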